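\documentclass[10pt,a4paper,fleqn]{article}

\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cond}[theorem]{Condition}

\newcommand{\opte}{\mathrm{opt}_{\mathrm{eqn}}}
\newcommand{\optv}{\mathrm{opt}_{\mathrm{var}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Approximation Thresholds for Compact Linearization with Overlapping Assignment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A compact linearization of a binary quadratic problem is obtained by multiplying
some of its assignment constraints by some of its variables. Mallach showed how to
find a smallest one in polynomial time when the constraints are disjoint. We determine
how close to the minimum one can get when they overlap. If each constraint has at most
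$d$ variables, a greedy algorithm comes within a factor $\frac12 d\ln d+6d$ of the
minimum number of equations and, at the same time, within a factor $d^2$ of the minimum
number of variables. Unless $\mathrm{P}=\mathrm{NP}$, both factors are asymptotically
optimal, including their leading constants. If every constraint has a variable of its
own, the best factor for equations is $\Theta(d)$, and the same algorithm attains it.
For the quadratic assignment problem with an arbitrary set of products, we approximate
the number of equations within a factor of four.
\end{abstract}

\section{Introduction}

We consider binary quadratic programs with variables $x_i$, $i\in N$, and a family
of assignment constraints whose supports $A_k\subseteq N$, $k\in K$, cover $N$.
The products that occur in the program form a nonempty set $E$ of unordered pairs $ij$,
where squares $ii$ are allowed. Apart from a linear objective and any further linear
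constraints in $x$ and $y$, such a program reads
\begin{align}
 \textstyle\sum_{i\in A_k}x_i &= 1 && \text{for all } k\in K, \label{assign}\\
 y_{ij} &= x_ix_j && \text{for all } ij\in E, \label{products}\\
 x_i &\in\{0,1\} && \text{for all } i\in N. \nonumber
\end{align}
Throughout, $d\ge2$ is an upper bound on the sizes $|A_k|$, and $[r]=\{1,\dots,r\}$.

A compact linearization replaces \eqref{products} by linear equations, each of which
arises from multiplying a constraint \eqref{assign} by a variable. These equations usually
contain products outside $E$. The new products call for further equations, and so on.
If the supports are disjoint, every step of this cascade is forced. If they overlap,
there are choices to make, and the size of the result depends on them. We ask
\emph{how close to the minimum size a polynomial-time algorithm can get}.

\emph{Related Work.}
The standard linearization of Glover and Woolsey~\cite{GW} spends three inequalities on
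every product. The compact alternative is due to Liberti~\cite{Liberti}, who generalized a
formulation of Frieze and Yadegar~\cite{FY} for the quadratic assignment problem (QAP).
Mallach~\cite{Mallach} corrected its consistency conditions and modeled the search for a
smallest linearization as a mixed-integer program. He solved this program in polynomial
time for disjoint supports, and proposed a heuristic without a performance guarantee for
overlapping ones. He later extended the technique to more general linear
constraints~\cite{MallachEq,MallachIneq}, eventually under the name \emph{inductive
linearization}~\cite{MallachInd,MallachComp}. As far as we are aware, what is known about
the complexity of the general minimization problem does not go beyond the NP-hardness of
solving it exactly. Other notions of a minimum linearization, in which assignment
constraints play no role, are studied by Raghunathan et al.~\cite{RCBN} and by
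Walter~\cite{Walter}.

Our methods come from the theory of covering problems. The first upper bound adapts the
analysis of the greedy set cover algorithm by Johnson~\cite{Johnson} and
Lov\'asz~\cite{Lovasz}. The lower bounds use Feige's multi-prover system and a two-sided
variant of his partition systems~\cite{Feige}, with parameters in the range that
Trevisan~\cite{Trevisan} used for sets of bounded size. As an intermediate step, we need a
hardness result for a special case of red-blue set cover~\cite{CDKM}. Its proof follows
the construction of lossless expanders by Golowich~\cite{Golowich} and by Cohen, Roth and
Ta-Shma~\cite{CRT}, with Feige's system in place of their spectral expander.

\emph{Contribution.}
We answer the question for both terms of the objective function in~\cite{Mallach}.
The table lists the factors that we achieve in polynomial time, and the factors that we
prove NP-hard to achieve for every $\eps>0$ and every sufficiently large fixed $d$.
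A variable is \emph{private} if it occurs in only one assignment constraint, as does the
slack variable of a set packing inequality.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Instances & Minimized & Achieved & NP-hard\\
\hline
all & equations & $\frac12d\ln d+6d$ & $(\frac12-\eps)\,d\ln d$\\
    & variables & $d^2$ & $(1-\eps)\,d^2$\\
\hline
a private variable & equations & $4d$ & $(\frac12-\eps)\,d$\\
in every constraint & variables & $d^2$ & $(\frac14-\eps)\,d^2$\\
\hline
\end{tabular}
\end{center}

One greedy algorithm attains all four upper bounds, and all reductions are deterministic.
We also show that the factor for equations becomes independent of $d$ if the supports
have equal size and each variable lies in a bounded number of them. For the constraints
of the QAP, this gives the factor four.

\emph{Outline.}
Sect.~\ref{s:problem} states the minimization problem, and Sect.~\ref{s:alg} contains the
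algorithms. The lower bounds for variables and for instances with private variables are
proved in Sect.~\ref{s:var}. The sharp lower bound for equations follows in
Sect.~\ref{s:eqn}, and Sect.~\ref{s:concl} concludes.

\section{Minimum Compact Linearization}\label{s:problem}

Choose a set $B_k\subseteq N$ of multipliers for each $k\in K$. Every $j\in B_k$ gives rise to
\begin{align*}
 \textstyle\sum_{i\in A_k}y_{ij}=x_j,
\end{align*}
which we call the \emph{equation $(k,j)$}. Let $B$ be the set of these equations, so that
$|B|=\sum_k|B_k|$. Let $F=F(B)$ be the set of products that they contain. Each product in
$F$ is represented by one nonnegative continuous variable.

The two conditions in~\cite{Mallach} ask that every $ij\in F$ occur both in an equation
with multiplier $i$ and in an equation with multiplier $j$. They guarantee that
$y_{ij}=x_ix_j$ for all feasible binary $x$. We use the following equivalent form.

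\begin{cond}\label{c:closed}
Whenever $j\in B_k$ and $i\in A_k$, some $l\in K$ satisfies $i\in B_l$ and $j\in A_l$.
\end{cond}

We call $B$ \emph{admissible} if it satisfies Condition~\ref{c:closed} and $E\subseteq F(B)$.
The minima of $|B|$ and of $|F(B)|$ over all admissible $B$ are denoted by $\opte$ and
$\optv$. They are the optimal values of the mixed-integer program in~\cite{Mallach} for
the weights $(1,0)$ and $(0,1)$, and all our statements about minimum size refer to them.

Let $z_{jk}$ indicate whether $j\in B_k$. Eliminating the indicators of the products from
that program and relaxing integrality gives the linear program
\begin{align}
 \nu=\min\ &\textstyle\sum_{k\in K}\sum_{j\in N}z_{jk} \nonumber\\
 \text{s.t. }\ &\textstyle\sum_{k:\,i\in A_k}z_{jk}\ge1
     &&\text{for all } (i,j)\in N\times N \text{ with } ij\in E,\label{lp:cover}\\
 &\textstyle\sum_{l:\,j\in A_l}z_{il}\ge z_{jk}
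     &&\text{for all } k\in K,\ i\in A_k,\ j\in N,\label{lp:closed}\\
 &0\le z_{jk}\le1 &&\text{for all } k\in K,\ j\in N.\nonumber
\end{align}
We have $1\le\nu\le\opte$.

For $k,l\in K$, not necessarily distinct, the \emph{block} $\langle k,l\rangle$ consists
of the equations $(k,j)$, $j\in A_l$, and $(l,i)$, $i\in A_k$. It has at most $2d$
equations. It contains at most $d^2$ products, namely all $ij$ with $i\in A_k$ and
$j\in A_l$. Every product is contained in some block, and every union of blocks satisfies
Condition~\ref{c:closed}. Our algorithms return unions of blocks, but they are compared
with arbitrary admissible sets.

\section{Approximate Compact Linearization}\label{s:alg}

Algorithm~\ref{alg:greedy} adds one whole block at a time, so no cascade arises.
It inspects at most $|K|^2$ blocks in each of at most $|E|$ rounds.

\begin{algorithm}[h]
\begin{algorithmic}[0]
\State $B\gets\emptyset$
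\While{$E\not\subseteq F(B)$}
  \State choose a block $\langle k,l\rangle$ that contains the most products of $E\setminus F(B)$
  \State $B\gets B\cup\langle k,l\rangle$
\EndWhile
\State \Return $B$
\end{algorithmic}
\caption{Greedy compact linearization.}\label{alg:greedy}
\end{algorithm}

The analysis uses that the two equations responsible for a product lie in a common block.

\begin{lemma}\label{l:cross}
Let $M\subseteq E$ be nonempty and free of squares. Then $|M|\le d\nu/2$, and some block
contains at least $4|M|/\nu-1$ products of $M$.
\end{lemma}

\begin{proof}
Let $z$ be an optimal solution of the linear program, and let $c_{jk}$ be the number of
$i\in A_k$ with $ij\in M$. For an ordered pair $(i,j)$ with $ij\in M$, put
$\mu(i,j)=\max\{c_{jk}\mid k\in K,\ i\in A_k\}$. Summing over these ordered pairs and using
\eqref{lp:cover}, we get
\begin{align*}
 \sum_{(i,j)}\frac1{\mu(i,j)}\ \le\ \sum_{(i,j)}\ \sum_{k:\,i\in A_k}\frac{z_{jk}}{c_{jk}}
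 \ =\sum_{j,k:\ c_{jk}>0}z_{jk}\ \le\ \nu .
\end{align*}
There are $2|M|$ ordered pairs and $\mu\le d$, which proves the first claim. Since
$1/a+1/b\ge4/(a+b)$ for $a,b>0$, some $ij\in M$ satisfies
$\mu(i,j)+\mu(j,i)\ge4|M|/\nu$. Let $k$ and $l$ attain the two maxima. The block
$\langle k,l\rangle$ includes the equations $(k,j)$ and $(l,i)$. As $i\ne j$, their only
common product is $ij$.
\end{proof}

\begin{theorem}\label{t:greedy}
Algorithm~\ref{alg:greedy} returns an admissible set $B$ with
$|B|\le(\frac12d\ln d+6d)\,\nu$ and $|F(B)|\le d^2\,\optv$.
\end{theorem}

\begin{proof}
Each round covers a new product of $E$. Hence $|F(B)|\le d^2|E|\le d^2\,\optv$.

By \eqref{lp:cover}, the set $E$ contains at most $\nu$ squares. Suppose that
$s>\frac54\nu$ products of $E$ are uncovered at the start of a round. By
Lemma~\ref{l:cross}, the round covers at least
\begin{align*}
 \tfrac4\nu(s-\nu)-1=\tfrac4\nu\left(s-\tfrac54\nu\right)
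\end{align*}
of them. So, as long as the excess $s-\frac54\nu$ is positive, each round multiplies it by
at most $\exp(-4/\nu)$. Initially, it is at most $d\nu/2$, again by Lemma~\ref{l:cross}.
After $\lceil\frac\nu4\ln d\rceil$ rounds, we thus have $s\le\frac74\nu$, and at most
$\frac74\nu$ further rounds follow. Since $\nu\ge1$, there are at most
$(\frac14\ln d+3)\,\nu$ rounds in total. Each adds at most $2d$ equations.
\end{proof}

With private variables, the same algorithm performs better.

\begin{theorem}\label{t:private}
If every assignment constraint has a private variable, then Algorithm~\ref{alg:greedy}
returns at most $4d\,\opte$ equations.
\end{theorem}

\begin{proof}
Let $B$ be admissible with $|B|=\beta=\opte$, and let $\sigma_k$ be a private index of
$A_k$. Let $\mathcal B$ be the symmetric set of ordered pairs $(k,l)$ with
$\langle k,l\rangle\subseteq B$.

Let $j\in B_k$. By Condition~\ref{c:closed}, there is an $l$ with $j\in A_l$ and
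$\sigma_k\in B_l$. As $\sigma_k$ lies in $A_k$ only, the same condition applied to
$\sigma_k\in B_l$ gives $A_l\subseteq B_k$. In particular, $\sigma_l\in B_k$, which
gives $A_k\subseteq B_l$ in the same way. Hence, the number $t_{kj}$ of $l\in K$ with
$j\in A_l$ and $(k,l)\in\mathcal B$ is positive. For $(k,l)\in\mathcal B$, put
$s_{kl}=\sum_{j\in A_l}1/t_{kj}$. These numbers sum to $\beta$.

Consider a round of the algorithm that covers $\kappa$ new products of $E$. Let $M$ be
the set of products of $E$ uncovered at its start, each written as an ordered pair in one
fixed way. The sets $M_{kl}=M\cap(A_k\times A_l)$, $(k,l)\in\mathcal B$, cover $M$ and have
at most $\kappa$ elements each. A pair $(i,j)\in M_{kl}$ lies in at least
$\max\{t_{kj},t_{li}\}$ of them. By the Cauchy--Schwarz inequality,
\begin{align*}
 |M|\ \le\sum_{(k,l)\in\mathcal B}\ \sum_{(i,j)\in M_{kl}}\frac1{\sqrt{t_{kj}t_{li}}}
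 \ \le\sum_{(k,l)\in\mathcal B}\sqrt{\kappa\,s_{kl}s_{lk}}\ \le\ \sqrt\kappa\,\beta .
\end{align*}
So $\kappa\ge|M|^2/\beta^2$, and every round but the last increases $1/|M|$ by at least
$1/\beta^2$. After $\beta$ rounds, at most $\beta$ products remain uncovered. Hence, there
are at most $2\beta$ rounds.
\end{proof}

If the supports have equal size, the constraints \eqref{lp:closed} turn $z$ into a
fractional cover of $E$ by blocks. The second rounding below borrows the idea of
Lov\'asz's theorem on covers in partite hypergraphs, see~\cite{AHK}.

\begin{theorem}\label{t:qap}
Suppose that all supports have size exactly $d$ and that every index lies in at most
$\rho$ of them. Then an admissible set with at most $\rho^3\nu$ equations can be computed
in polynomial time. If $K$ consists of two classes, the supports of each of which
partition $N$, as in the QAP, then the bound improves to $4\nu$.
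\end{theorem}

\begin{proof}
For an optimal $z$, put $w_{kl}=\frac1d\sum_{a\in A_k}z_{al}$ and
$u_{kl}=\frac12(w_{kl}+w_{lk})$. Then $d\sum_{k,l}u_{kl}\le\rho\nu$. Averaging
\eqref{lp:closed} over $A_k$ gives $z_{jk}\le\sum_{l:\,j\in A_l}w_{kl}$. Together with
\eqref{lp:cover} for both $(i,j)$ and $(j,i)$, this yields
\begin{align}
 \sum_{k:\,i\in A_k}\ \sum_{l:\,j\in A_l}u_{kl}\ \ge\ 1 && \text{for all } ij\in E. \label{fraccover}
\end{align}
The blocks of a symmetric set $\mathcal B\subseteq K\times K$ have at most $d|\mathcal B|$
equations in total. The sum in \eqref{fraccover} has at most $\rho^2$ terms, so the choice
$\mathcal B=\{(k,l)\mid u_{kl}\ge\rho^{-2}\}$ covers $E$ and proves the first claim.

In the second case, we have $\rho=2$. Draw $\theta$ uniformly from $(0,\frac12)$. If $k$
and $l$ are in the same class, put $(k,l)$ into $\mathcal B$ when $u_{kl}\ge\theta$.
Otherwise, do so when $u_{kl}\ge\frac12-\theta$. The thresholds of the four terms in
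\eqref{fraccover} sum to one, so $E$ is always covered. Each pair is taken with probability
at most $2u_{kl}$, so the expected number of equations is at most $4\nu$. Only $O(|K|^2)$
different sets $\mathcal B$ can arise, and we take the best one.
\end{proof}

\section{Hardness of Minimizing the Number of Variables}\label{s:var}

An \emph{$r$-prover system} has a set $Q$ of questions, partitioned into $Q_1,\dots,Q_r$,
a set $T$ of tests, and two finite alphabets $\Sigma$ and $\Gamma$. For each $u\in[r]$, a
test $t$ has a question $q_u(t)\in Q_u$ and a map $\pi_{t,u}\colon\Sigma\to\Gamma$. Every
question belongs to exactly $\Delta$ tests, so $\Delta|Q|=r|T|$. A tuple of answers
$(a_1,\dots,a_r)\in\Sigma^r$ is \emph{consistent} for $t$ if $\pi_{t,u}(a_u)$ does not
depend on $u$. We require every test to have a consistent tuple.

Given lists $\Lambda(q)\subseteq\Sigma$, $q\in Q$, we say that a test $t$ has an
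\emph{agreement} if $\pi_{t,u}(a)=\pi_{t,u'}(a')$ for some $u\ne u'$,
$a\in\Lambda(q_u(t))$ and $a'\in\Lambda(q_{u'}(t))$.

\begin{theorem}[Feige {\cite[Sect.~2]{Feige}}]\label{t:feige}
For every $r\ge2$, there is a constant $C$ with the following property. For every fixed
$\eta\in(0,\frac12]$, a 3-CNF formula $\varphi$ can be transformed in polynomial time into
an $r$-prover system with $\Delta,|\Sigma|,|\Gamma|\le\eta^{-C}$ such that:
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, some map $\alpha\colon Q\to\Sigma$ gives a
consistent tuple for every test.
\item[(b)] Otherwise, for all lists of size one, at most $\eta|T|$ tests have an agreement.
\end{itemize}
\end{theorem}

In Feige's system with $\ell$ repetitions, the tests are the random strings, and
$\Delta=15^{\ell/2}$, $|\Sigma|=14^{\ell/2}$ and $|\Gamma|=2^\ell$. The fraction in (b) is
at most $r^22^{-c\ell}$ for an absolute constant $c>0$, so a suitable
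$\ell=O_r(\log(1/\eta))$ gives the form above. A consistent tuple is obtained by choosing
a satisfying assignment for each of the $\ell$ clauses of a test.

Both properties are preserved if we take disjoint copies of the system or repeat all tests
equally often. In case (b), drawing one answer at random from each nonempty list shows that
\begin{align}
 \text{for lists of size at most $L$, at most $L^2\eta|T|$ tests have an agreement.} \label{lists}
\end{align}

A \emph{selection system} consists of finite sets $P$ and $W$ and, for each $p\in P$, a
nonempty family $\mathcal O_p$ of subsets of $W$, the \emph{options} of $p$. Every element
of $W$ lies in some option. For $X\subseteq P$, let $\omega(X)$ be the minimum size of a
subset of $W$ that includes an option of each $p\in X$. The next lemma says that it is hard
to tell whether the options can be made to overlap almost completely or hardly at all.

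\begin{lemma}\label{l:select}
Fix an integer $h\ge3$ and $\delta\in(0,1]$, and put $g=(h-1)(h-2)$. There is a constant
$c(h,\delta)$ such that a 3-CNF formula $\varphi$ can be transformed in polynomial time
into a selection system with options of size $h^2$, with $|W|\le c(h,\delta)|P|$, and with
the following properties:
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, then $\omega(P)\le\delta|P|$.
\item[(b)] Otherwise, $\omega(X)\ge g|X|-\delta|P|$ for all $X\subseteq P$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $b=\lceil h^2/\delta\rceil$, $L=11\cdot2^hb^2$ and $\eta=\delta/(hL)^2$. Take the
$h$-prover system of Theorem~\ref{t:feige} and repeat each test $b$ times. Its degree is
then $\Delta=by$ for an integer $y$.

We first find sets $Z_1,\dots,Z_\Delta\subseteq[h]\times[y]$ of size $h$ such that any
$s\le\Delta/L$ of them have a union of size at least $(h-2)s$. Let each set consist of one
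element of $\{u\}\times[y]$ for every $u\in[h]$, all drawn uniformly and independently. If
$s$ given sets have a smaller union, then at least $2s$ of their $hs$ draws repeat an
earlier one. This has probability at most $2^{hs}(s/y)^{2s}$. The total probability of
failure is therefore at most
\begin{align*}
 \sum_{1\le s\le\Delta/L}\Big(\frac{\mathrm e\Delta}{s}\Big)^s2^{hs}\Big(\frac{bs}{\Delta}\Big)^{2s}
 \ \le\ \sum_{s\ge1}\Big(\frac{\mathrm e\,2^hb^2}{L}\Big)^s\ <\ 1 .
\end{align*}
As $\Delta$ is bounded by a constant, exhaustive search finds such sets. For each question
$q$, assign them bijectively to the tests of $q$, and let $Z(q,t)$ be the set assigned to $t$.

Let $P=T$. Every consistent tuple $(a_1,\dots,a_h)$ of a test $t$ defines the option
\begin{align*}
 \textstyle\bigcup_{u\in[h]}\ \{(q_u(t),a_u)\}\times Z(q_u(t),t)
\end{align*}
of $t$, and $W$ is the union of all options. We have $|Q|hy=h^2|T|/b\le\delta|P|$. This
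shows that $|W|\le|\Sigma||P|$, where $|\Sigma|$ is bounded in terms of $h$ and $\delta$.
It also shows (a), because the options defined by $\alpha$ use only one answer per question.

For (b), choose an option for each $t\in X$. Let $X_{q,a}$ be the set of those $t\in X$
whose option uses the answer $a$ for the question $q$. Call $(q,a)$ \emph{heavy} if
$|X_{q,a}|>\Delta/L$. Each question is in at most $L$ heavy pairs. By \eqref{lists}, at most
$L^2\eta|T|=\delta|P|/h^2$ of the chosen options use two or more heavy pairs. Every other
chosen option uses at least $h-1$ pairs that are not heavy. A pair $(q,a)$ that is not heavy
contributes at least $(h-2)|X_{q,a}|$ elements to the union of the chosen options, and
different pairs contribute different elements. So the union has size at least
$g\,(|X|-\delta|P|/h^2)\ge g|X|-\delta|P|$.
\end{proof}

Properties (a) and (b) are again preserved under taking disjoint copies. We now use one
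selection system for each of the two factors of a product.

\begin{theorem}\label{t:var}
For every $\eps>0$ and every sufficiently large fixed $d$, it is NP-hard to approximate
$\optv$ within $(1-\eps)d^2$. If every assignment constraint has a private variable, it is
still NP-hard to approximate $\optv$ within $(\frac14-\eps)d^2$ and $\opte$ within
$(\frac12-\eps)d$.
\end{theorem}

\begin{proof}
Let $h=\lfloor\sqrt{d-2}\rfloor$, so that $g=(1-o(1))d$ as $d\to\infty$. Apply
Lemma~\ref{l:select} to $\varphi$ twice, with $\delta_1=1/d$ and with
$\delta_2=\min\{1/d,\,1/c(h,\delta_1)\}$. Let $N$ be the disjoint union of the resulting
sets $P_1$, $W_1$, $P_2$ and $W_2$. The supports are the sets $\{p\}\cup O$ with
$p\in P_1\cup P_2$ and $O\in\mathcal O_p$, and
\begin{align*}
 E=\{pp'\mid p\in P_1,\ p'\in P_2\}.
\end{align*}
For the second statement, add a new private index to each support. In both variants, the
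supports have size at most $d$, and the characteristic vector of $P_1\cup P_2$
satisfies~\eqref{assign}.

Suppose that $\varphi$ is satisfiable. Using Lemma~\ref{l:select}(a), choose a support
$A_{k(p)}\ni p$ for each $p$ so that at most $|P_1|/d$ elements of $W_1$ and at most
$|P_2|/d$ elements of $W_2$ are used. Let $B$ be the union of the blocks
$\langle k(p),k(p')\rangle$, $pp'\in E$. In the first variant,
$|F|\le(1+1/d)^2|E|$. In the second, $|F|\le(2+1/d)^2|E|$ and $|B|\le2(2+1/d)|E|$.

Now suppose that $\varphi$ is unsatisfiable, and let $B$ be admissible in either variant.
By Condition~\ref{c:closed}, the set $R(j)=\{i\mid ij\in F\}$ is the union of the supports
$A_k$ with $j\in B_k$. So whenever $R(j)$ contains some $p\in P_1\cup P_2$, it includes an
option of $p$. For $p'\in P_2$, we have $P_1\subseteq R(p')$, and Lemma~\ref{l:select}(b)
gives $|R(p')\cap W_1|\ge(g-1)|P_1|$. Summing over $p'$, we get
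$\sum_{w\in W_1}|R(w)\cap P_2|\ge(g-1)|E|$. The same lemma for the second system now gives
\begin{align*}
 \sum_{w\in W_1}|R(w)\cap W_2|\ \ge\ g(g-1)|E|-\delta_2|W_1||P_2|\ \ge\ (g^2-g-1)|E| .
\end{align*}
Thus $F$ contains at least $(1-o(1))d^2|E|$ products that are not squares. Each of them
occurs in at least two equations, and an equation contains at most $d$ products. Hence
$|B|\ge(2-o(1))d|E|$. Comparing the two cases gives the three claimed gaps.
\end{proof}

\section{Hardness of Minimizing the Number of Equations}\label{s:eqn}

Theorem~\ref{t:greedy} loses a factor of order $\ln d$ in covering $E$ and a factor of
order $d$ in completing equations to blocks. We show that both losses can be forced at once.
The set $E$ will be the edge set of a graph, and the edges at each vertex will form the
ground set of a hard set cover instance. Lemma~\ref{l:select} makes each set that is used
cost about $d$ equations.

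There are two difficulties. An edge can be covered from either end, and a support meant
for one vertex can be multiplied by any other. Properties (iii) and (ii) of the following
lemma deal with these, respectively.

\begin{lemma}\label{l:graph}
Fix integers $r\ge2$ and $m\ge3$, a finite set $\Gamma$, and $\lambda>0$. Given a nonempty
set $T$, one can construct, in time polynomial in $|T|$, a simple graph $G=(V,E)$ with
edge colors in $T$, together with maps $\chi_{ji}\colon\Gamma\to[r]$ for all ordered pairs
$(j,i)$ of adjacent vertices, such that:
\begin{itemize}
\item[(i)] Every vertex is incident with exactly $m$ edges of each color.
\item[(ii)] For all $j',i'\in V$, there are at most six walks $j',i,j,i'$ with $j\ne j'$
and $i\ne i'$.
\item[(iii)] Let $D_{j,t}\subseteq\Gamma\times[r]$, $j\in V$, $t\in T$, be arbitrary. Call an
edge $ij$ of color $t$ \emph{light} if $|D_{i,t}|+|D_{j,t}|\le\lambda$ and neither of these
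two sets contains two pairs with the same first entry. Call it \emph{missed} if
$(\gamma,\chi_{ji}(\gamma))\notin D_{j,t}$ and $(\gamma,\chi_{ij}(\gamma))\notin D_{i,t}$ for
all $\gamma\in\Gamma$. Then the numbers of these edges satisfy
\begin{align*}
 n_{\mathrm{missed}}\ \ge\ \tfrac12\exp\!\big(-\tfrac{\lambda}{r-1}\big)\,n_{\mathrm{light}}-r|\Gamma||V||T| .
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
We begin with a single color. By a theorem of Erd\H{o}s and Sachs~\cite{ES}, there is a
finite $m$-regular simple graph $G_0=(V_0,E_0)$ without cycles of length at most six. Draw
all values $\chi_{vw}(\gamma)$ on $G_0$ uniformly and independently. Put
$\theta=\exp(-\lambda/(r-1))$ and $b=r|\Gamma||V_0|$. For a fixed family
$(D_v)_{v\in V_0}$, the light edges are missed independently, each with probability at least
$(1-1/r)^\lambda\ge\theta$. Since $1-1/\mathrm e\ge\frac12$, the expectation of
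$\exp(-n_{\mathrm{missed}})$ is at most $\exp(-\frac12\theta n_{\mathrm{light}})$. By
Markov's inequality,
\begin{align}
 n_{\mathrm{missed}}\ \ge\ \tfrac12\theta\,n_{\mathrm{light}}-b \label{onecopy}
\end{align}
fails with probability at most $\exp(-b)$. There are only $2^b$ families, so some choice of
the maps satisfies \eqref{onecopy} for all of them. We fix such a choice. Neither it nor
$G_0$ depends on $T$.

Let $H$ be the disjoint union of $|T|$ copies of $G_0$, with vertex set $T\times V_0$. Take
the smallest prime $p>\max\{6,|T||V_0|\}$. Assign to the vertices of $H$ distinct vectors
$\psi(t,v)\in\mathbb F_p^{12}$ of the form $(1,\xi,\dots,\xi^{11})$. Any twelve or fewer of
them are linearly independent. Let $V=V_0\times\mathbb F_p^{12}$. For each $t\in T$ and
$a\in\mathbb F_p^{12}$, place a copy of $G_0$, with its maps $\chi$, on the vertices
$(v,a+\psi(t,v))$, $v\in V_0$, and give its edges the color $t$. The copies of one color
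partition $V$. This proves (i), and (iii) follows by summing \eqref{onecopy} over all
copies of all colors.

A step along an edge of $G$ corresponds to an arc $(t,v)\to(t,w)$ of $H$, and it adds
$\psi(t,w)-\psi(t,v)$ to the second coordinate. For given $v$ and $w$, different colors
give different increments, so $G$ is simple. A walk is determined by its first vertex and
its sequence of arcs.

For a walk as in (ii), no two of the three arcs are opposite. For consecutive arcs, this
follows from $j\ne j'$ and $i\ne i'$. For the first and the third, it holds because the
second step changes the $V_0$-coordinate. Hence, the flow in $H$ that sends one unit along
each of the three arcs determines their multiset.

Take two such walks from $j'$ to $i'$. They have the same total increment and involve at
most twelve vertices of $H$. By linear independence, their flows have the same net inflow
modulo $p$ at every vertex. As $p>6$, the net inflows are equal. The difference of the two
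flows is thus a circulation on at most six edges, which is zero by the choice of $G_0$. So
the two walks use the same three arcs in some order, and (ii) follows.
\end{proof}

\begin{theorem}\label{t:eqn}
For every $\eps>0$ and every sufficiently large fixed $d$, it is NP-hard to approximate
$\opte$ within $(\frac12-\eps)\,d\ln d$.
\end{theorem}

\begin{proof}
It suffices to establish the factor $(\frac12-5\eps)\,d\ln d$ for $0<\eps<\frac1{10}$.

\emph{Parameters.}
Let $r=\lceil1/\eps\rceil$, and let $C$ be the corresponding constant of
Theorem~\ref{t:feige}. Put
\begin{align*}
 &\eta=(\ln d)^{-3},\qquad \delta=\eta^C/d^2,\qquad h=\big\lfloor\sqrt{(1-\eps)d}\big\rfloor,\\
 &m=\lceil d^{1-\eps}\rceil,\qquad \lambda=(1-\eps)(r-1)\ln m .
\end{align*}
Given $\varphi$, construct the $r$-prover system for $\eta$ and the selection system for $h$
and $\delta$. Then $\Delta,|\Sigma|,|\Gamma|\le(\ln d)^{3C}$. If $d$ is large in terms of
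$\eps$, we have
\begin{align}
 m\Delta+h^2+1\le d,\qquad g\ge(1-2\eps)d,\qquad
 \lambda\ge(1-3\eps)\,r\ln d,\qquad 2\lambda^2\eta\le\eps. \label{params}
\end{align}
Replace the prover system by $d^2|P|$ disjoint copies and, simultaneously, the selection
system by $d^2|Q||\Sigma|$ disjoint copies. Afterwards, $|Q|\ge d^2$ and
$|P|=|Q||\Sigma|$, so that $\delta|P|\le|Q|/d^2$. We identify $P$ with $Q\times\Sigma$.
Finally, let $G=(V,E)$ be the graph of Lemma~\ref{l:graph} whose colors are the tests, and
put $n_0=|V||Q|$.

\emph{The instance.}
Let $N=V\cup(V\times W)\cup\{0\}$. The required products are the edges in $E$. For $j\in V$,
$q\in Q_u$ and $a\in\Sigma$, let $S(j,q,a)$ be the set of those neighbors $i$ of $j$ for
which the color $t$ of $ij$ satisfies
\begin{align*}
 q_u(t)=q\qquad\text{and}\qquad \chi_{ji}(\pi_{t,u}(a))=u .
\end{align*}
This set has at most $m\Delta$ elements. For each option $O\in\mathcal O_{(q,a)}$, there is
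a constraint $k=(j,q,a,O)$ with support
\begin{align*}
 A_k=S(j,q,a)\cup(\{j\}\times O)\cup\{0\}.
\end{align*}
We call $j$ the \emph{owner} of $k$, and also of the indices in $\{j\}\times W$. By
\eqref{params}, $|A_k|\le d$. The index $0$ only serves to make \eqref{assign} feasible.

Let $ij$ be an edge of color $t$, and let $(a_1,\dots,a_r)$ be consistent for $t$ with common
value $\gamma$. Then
\begin{align}
 i\in S(j,q_u(t),a_u)\qquad\text{for } u=\chi_{ji}(\gamma). \label{covered}
\end{align}
In particular, the supports cover $N$.

\emph{The satisfiable case.}
Take $\alpha$ from Theorem~\ref{t:feige}(a). By Lemma~\ref{l:select}(a), there are options
$O_q\in\mathcal O_{(q,\alpha(q))}$, $q\in Q$, whose union has at most $|Q|/d^2$ elements.
For all $j\in V$ and $q\in Q$, multiply the constraint $(j,q,\alpha(q),O_q)$ by $x_j$. This
gives $n_0$ equations. By \eqref{covered}, every edge $ij$ occurs in one of them with
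multiplier $j$, and in one with multiplier $i$. For each $j$, these equations contain at
most $|Q|/d^2+1\le2|Q|/d^2$ further products. For each such product, add a block that
contains it. The result is admissible, and so
\begin{align}
 \opte\ \le\ (1+4/d)\,n_0. \label{yes}
\end{align}

\emph{The unsatisfiable case.}
Assume, for a contradiction, that some admissible $B$ satisfies
\begin{align}
 |B|\ \le\ (\tfrac12-4\eps)\,n_0\,d\ln d. \label{assume}
\end{align}
Call a constraint $k$ \emph{used} if $B_k\ne\emptyset$. Let $\Lambda_j(q)$ be the set of
answers $a$ for which some constraint $(j,q,a,O)$ is used, and put
$U=\sum_{j,q}|\Lambda_j(q)|$.

We first bound $U$. By Condition~\ref{c:closed}, every index in the support of a used
constraint is the multiplier of some equation. Counting these indices in each set
$\{j\}\times W$ by Lemma~\ref{l:select}(b), we get $|B|\ge gU-n_0/d^2$. Since
$(1-8\eps)/(1-2\eps)<1-6\eps$, it follows from \eqref{params} and \eqref{assume} that, for
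large $d$,
\begin{align*}
 2U\ \le\ (1-6\eps)\,n_0\ln d .
\end{align*}

Next, we show that many edges are missed with respect to the sets
\begin{align*}
 D_{j,t}=\{(\pi_{t,u}(a),u)\mid u\in[r],\ a\in\Lambda_j(q_u(t))\}.
\end{align*}
Put $s(j,t)=\sum_u|\Lambda_j(q_u(t))|\ge|D_{j,t}|$, and give an edge $ij$ of color $t$ the
weight $s(i,t)+s(j,t)$. The total weight is $m\Delta U$, and
$|E|=\frac12m|V||T|=m\Delta n_0/(2r)$. So the average weight is
\begin{align*}
 \frac{2rU}{n_0}\ \le\ \frac{1-6\eps}{1-3\eps}\,\lambda\ \le\ (1-3\eps)\lambda ,
\end{align*}
and at least $3\eps|E|$ edges have weight at most $\lambda$.

If such an edge of color $t$ is not light, then, at one of its ends $j$, the test $t$ has an
agreement for the lists $\Lambda_j$. This remains true after emptying all lists longer than
$\lambda$. By \eqref{lists}, it happens for at most $\lambda^2\eta|T|$ tests per vertex $j$.
It therefore affects at most $m\lambda^2\eta|T||V|=2\lambda^2\eta|E|\le\eps|E|$ edges.
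Hence $n_{\mathrm{light}}\ge2\eps|E|=\eps m|V||T|$. As
$\exp(-\lambda/(r-1))=m^{\eps-1}$, Lemma~\ref{l:graph}(iii) gives
\begin{align}
 n_{\mathrm{missed}}\ \ge\ \big(\tfrac\eps2m^\eps-r|\Gamma|\big)|V||T|\ \ge\ 6\,n_0\ln d. \label{manymissed}
\end{align}
The last step holds for large $d$ because $|V||T|\ge n_0/r$, $|\Gamma|\le(\ln d)^{3C}$, and
$m^\eps\ge d^{\eps(1-\eps)}$.

Finally, we show that missed edges are expensive. Let $ij$ be missed, with its ends in a
fixed order. By the definitions of $S$ and $D$, no used constraint owned by $j$ contains
$i$, and no used constraint owned by $i$ contains $j$. As $B$ is admissible, there is a $k$
with $i\in A_k$ and $j\in B_k$. Its owner $j'$ is therefore a neighbor of $i$ other than
$j$. For each of the $h^2$ indices $w\in A_k\cap(V\times W)$, Condition~\ref{c:closed}
provides an equation $(l,w)\in B$ with $j\in A_l$. The owner $i'$ of $l$ is a neighbor of
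$j$ other than $i$. We charge the edge $ij$ to these $h^2$ distinct equations.

An equation $(l,w)$ determines both $j'$, the owner of $w$, and $i'$, the owner of $l$.
Every edge charged to it is the middle edge of a walk $j',i,j,i'$ as in
Lemma~\ref{l:graph}(ii). So it is charged at most six times. By \eqref{manymissed} and
\eqref{params},
\begin{align*}
 |B|\ \ge\ \tfrac16h^2\,n_{\mathrm{missed}}\ \ge\ (1-2\eps)\,n_0\,d\ln d,
\end{align*}
which contradicts \eqref{assume}.

Thus $\opte>(\frac12-4\eps)\,n_0\,d\ln d$ if $\varphi$ is unsatisfiable. For large $d$, this
exceeds the bound in \eqref{yes} by a factor of more than $(\frac12-5\eps)\,d\ln d$. For
fixed $\eps$ and $d$, the whole construction takes polynomial time.
\end{proof}

\section{Conclusion and Final Remarks}\label{s:concl}

For supports of size at most $d$, and unless $\mathrm P=\mathrm{NP}$, the best
polynomial-time approximation factor for a minimum compact linearization is
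$(\frac12+o(1))\,d\ln d$ for equations and $(1-o(1))\,d^2$ for variables. A greedy choice of
blocks attains both. Since $\nu$ can be computed in polynomial time,
Theorem~\ref{t:greedy} and the gap in the proof of Theorem~\ref{t:eqn} also show, under the
same assumption, that the worst-case ratio $\opte/\nu$ is $(\frac12+o(1))\,d\ln d$. For
disjoint supports, this ratio is one by the total unimodularity result in~\cite{Mallach}.

The instances of Theorem~\ref{t:eqn} are artificial, and their constraints overlap heavily.
Theorems~\ref{t:private} and~\ref{t:qap} identify two natural classes in which such instances
cannot occur. We have not determined the leading constants for instances with private
variables, and we do not know whether the factor four for the QAP can be improved.

\end{document}
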